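# Modular Approximate Behavior Composition: One Exponential per User in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target behavior that cannot be realized on the available devices can be replaced by its optimal approximation, which is unique and, for deterministic devices, of at most exponential size. We determine what becomes of this solution when $m$ independent users share the devices. Each user must receive her own finite approximate target, and requests must be served at once, however they interleave. Pareto-optimal solutions always exist and are computable, but need not be unique. For each fixed $m\ge2$, the smallest one has worst-case size $m$-fold exponential for deterministic systems and $(m+1)$-fold exponential in general. A single deterministic device, depending only on $m$, already forces $(m-1)$-fold exponential size. These bounds are tight, and the lower bounds apply to *every* optimal solution of the instances constructed. We also prove a hardness result that does not depend on how solutions are represented.

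## 1 Introduction

Behavior composition asks for a controller that makes a collection of devices, such as the lights and media players of a house, act like a desired target module [1]. The problem is EXPTIME-complete [1,4]. For unsolvable instances, Yadav and Sardina [12] proposed handing the user the *optimal approximation* of her target, that is, its largest realizable part under simulation. They proved it unique and computed it in exponential time for deterministic devices. Yadav, Felli, De Giacomo and Sardina [11] then covered nondeterministic devices, using one more exponential.

A house usually has several occupants, each with her own target. The interleaving of these targets is again a target, so the above results apply to it. However, they return a single module, in which what one occupant may request depends on what the others have requested. Independent users cannot follow such a module. Each needs an approximate target of her own, on which she can rely as long as the others follow theirs. We call such a tuple a *modular approximation*. It is *optimal* if no user can be given more without taking something from another.

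We show that modularity raises the worst-case size by exactly one exponential per additional user. Write $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. For fixed $m\ge2$ and instances of size at most $z$, the worst-case sizes are as follows.

| System | Single joint module [11,12] | Smallest optimal modular approximation |
|---|---|---|
| one fixed deterministic device $\mathcal M_m$ | polynomial | $\exp_{m-1}(\Theta(z))$ |
| deterministic | $\exp_1(O(z))$ | $\exp_{m}(\Theta(z))$ |
| arbitrary | $\exp_2(O(z))$ | $\exp_{m+1}(\Theta(z))$ |

The difficulty lies in making *all* optimal solutions large. An optimal solution may favor any users and shut out the rest, and doing so normally yields a small one. We build instances where this escape is closed. A user who cannot finish her task can always be accommodated at no cost to the others, yet all users can finish only if one of them has an enormous target.

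Section 2 recalls the framework. Section 3 defines modular approximations and gives the upper bounds, and Section 4 gives the lower bounds. Related work is discussed in Section 5. The detailed constructions and all proofs are in the Appendix.

## 2 The Behavior Composition Framework

We use the setting of [12].

*Behaviors and systems.* A *behavior* is a finite transition system with an initial state and transitions labeled by actions. It is *deterministic* if no state has two transitions with the same action. As in [12], every state has an outgoing transition. The one exception is the *empty target* $\mathbf 0$, which has one state and no transitions.

A *system* $\mathcal S$ is a tuple of behaviors, also called devices. A system state $s$ lists one state per device, $s_0$ is the initial system state, and $N$ is the number of system states. Delegating action $a$ to device $k$ moves that device alone, and $\mathrm{Post}(s,a,k)$ is the set of possible resulting system states. We say that $a$ *can be served from $s$ into* a set $Z$ if $\emptyset\ne\mathrm{Post}(s,a,k)\subseteq Z$ for some $k$.

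*Targets and controllers.* A *target* is a possibly nondeterministic behavior whose user requests one transition at a time. A *controller* sees the system history and the requested transition, and picks a device. The target is *realizable* if some controller always picks a device able to execute the action, whatever the requests and outcomes.

Equivalently (cf. [9]), a target $X$ is realizable iff it has an *invariant*. This is a set $W$ of pairs $(x,s)$, containing the initial pair, with the following property: for all $(x,s)\in W$ and $x\xrightarrow{a}x'$, action $a$ can be served from $s$ into $\{s' : (x',s')\in W\}$. Indeed, the pairs reachable under a successful controller form an invariant, and an invariant tells the controller what to pick.

*Simulation.* A relation between the states of $X$ and $X'$ is a *simulation* if, for each related pair, every transition of the first state is matched by an equally labeled transition of the second, with related successors. We write $x\preceq x'$ if some simulation relates $x$ to $x'$, and $X\preceq X'$ if this holds for the initial states.

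## 3 Modular Target Approximation

An *instance* consists of a system $\mathcal S$ and targets $T_1,\dots,T_m$. Its *size* is its total number of states and transitions, and $\tau$ is the largest number of states of a target. Let $X_1\|\cdots\|X_m$ be the asynchronous product, in which each transition moves one component.

A *modular approximation* is a tuple $(X_1,\dots,X_m)$ of targets such that $X_i\preceq T_i$ for all $i$ and $X_1\|\cdots\|X_m$ is realizable. Tuples are compared componentwise by $\preceq$. A modular approximation is *optimal* if none lies strictly above it. For $m=1$ these are the definitions of [12].

Products preserve simulation, and composing a simulation with an invariant gives an invariant. Hence:

> **(D)** Every tuple of targets below a modular approximation is a modular approximation.

Uniqueness is lost immediately. Let the system be a single light that alternates between *lightOn* and *lightOff*, and let two users both have that same cycle $T$ as their target. They cannot both be allowed to start with *lightOn*, so $(T,\mathbf 0)$ and $(\mathbf 0,T)$ are both optimal. Existence and computability do survive.

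**Theorem 1.** *Every instance with $m$ targets has an optimal modular approximation whose components have at most $\exp_{m-1}(3\tau N2^N)$ states. For deterministic systems the bound is $\exp_{m-1}(3\tau N^2)$. Such an approximation is computable in time polynomial in the bound and the instance size.*

An instance of size $z$ has $\tau\le z$ and $N\le 2^z$, which gives the upper bounds in the last column of the table. The algorithm treats the users in turn and gives each a maximal target compatible with the earlier ones. Each turn costs a subset construction.

## 4 Lower Bounds for Optimal Approximations

One might hope that a better order of the users, or a more even division among them, avoids the repeated blow-up. Our main result rules this out.

**Theorem 2.** *For every $m\ge2$ there are a constant $\gamma_m$ and a deterministic behavior $\mathcal M_m$ with the following property. For every $n\ge1$ and each case below, there is an instance of size at most $\gamma_m n$, with $m$ deterministic targets, in which every optimal modular approximation has a component with more than*

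- *(a) $\exp_{m-1}(n)$ states, where the system consists of $\mathcal M_m$ alone;*
- *(b) $\exp_m(n)$ states, where the system is deterministic;*
- *(c) $\exp_{m+1}(n)$ states, where the system may be nondeterministic.*

### 4.1 Reports and Conflicts

Intuitively, each user finishes by spelling out a report to a shared device. When two users alternate their requests, the device can use one report as a yardstick for checking an exponentially longer counter in the other. If the roles were fixed, a user could spell a false counter and thereby exclude the user whose yardstick would expose it. We therefore only ask that the users who finish can be put in *some* order in which each certifies the next. One pass over the reports must be able to refute all orders, so a report has many sections.

Let $d_1=1$, $d_{k+1}=k!\,d_k$, and $R=d_{m+1}$. A *report* is a word in
$$\big((\{0,1,\diamond\}^*\,\#)^m\big)^R\,\mathit{end}.$$
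It has $R$ *sections*, each made of $m$ *segments* terminated by $\#$. Write $u[r,j]$ for segment $j$ of section $r$ of $u$, without the $\#$.

Let $\mathrm{count}(\ell)$ list the $\ell$-bit numbers $0,\dots,2^\ell-1$ in order, each written least significant bit first and followed by $\diamond$.

Consider reports $(u_i)_{i\in J}$, where $J\subseteq\{1,\dots,m\}$ has $k\ge1$ elements. An ordering $(i_1,\dots,i_k)$ of $J$ *passes* in section $r$ if
$$u_{i_j}[r,j]=\mathrm{count}\big(|u_{i_{j-1}}[r,j-1]|\big)\qquad\text{for all }2\le j\le k. \tag{1}$$
Otherwise it *fails* there. The tuple is a *conflict* if one can assign to each ordering of $J$ a set of $d_k$ sections in which it fails, with these $k!$ sets pairwise disjoint. A single report is never a conflict.

Now fix $\ell\ge1$, and call a report *calibrated* if the first segment of each of its sections is $0^\ell$. Put
$$c_1=0^\ell,\qquad c_{j+1}=\mathrm{count}(|c_j|),\qquad U=(c_1\#\cdots c_m\#)^R\,\mathit{end}.$$
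Then $|c_j|\ge\exp_{j-1}(\ell)$.

**Lemma 1.** *Let $(u_i)_{i\in J}$ be calibrated reports that are not a conflict.*

1. *If $|J|=m$, one of the reports contains $c_m$.*
2. *If $|J|<m$, adding a further user with report $U$ does not produce a conflict.*

The device $\mathcal M_m$ forbids exactly the conflicts. Part 2 then forces every optimal approximation to let all users finish, and part 1 makes this expensive. The three cases of Theorem 2 come from enforcing calibration with $\ell=n$, $2^n$ and $2^{2^n}$.

### 4.2 Other Representations

A large transition system may have a short description, so it is natural to ask whether a symbolic solution would help. Suppose each user has a designated action *end*, and say that she *can finish* if some run of her approximate target contains it. Let $h$-EXPSPACE be the class of problems solvable in space $\exp_h(\mathrm{poly})$.

**Theorem 3.** *Fix $m\ge2$. Consider instances with $m$ targets that are promised to satisfy one of the following:*

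- *(yes) in every optimal modular approximation, all users can finish;*
- *(no) there is no modular approximation in which all users can finish.*

*Distinguishing the two cases is $(m-1)$-EXPSPACE-complete for deterministic systems and $m$-EXPSPACE-complete for arbitrary systems.*

So, in any representation, producing some optimal solution and reading off who can finish is at least this hard.

## 5 Discussion

Optimal approximations extend to independent users, but no elementary size bound holds for all numbers of users, even for systems of one deterministic device.

The closest results are the single-target constructions of [11,12]. The subset construction in Theorem 1 adapts the belief-state idea of [11]. Sardina and De Giacomo [8] study several targets sharing devices, but they seek exact realizations and let a scheduler decide whom to serve. Our bounds concern requests that cannot be postponed. Improving one component at a time is familiar from decentralized supervisory control [6].

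With one deterministic device, our problem is close to solving a shuffle inequality between languages. Equations of this kind with one unknown are classical [2]. Lin, Stefanescu and Su [3] show that it is undecidable, in general, whether a regular language has a non-empty decomposable sublanguage. There, non-emptiness is a requirement on the solution. Here a solution may leave users with nothing, and optimal ones always exist, so largeness has to be derived from optimality alone.

Three ingredients of the lower bounds are borrowed: yardsticks for checking counters and computations [10], the description of multi-tape automata by regular sets of interleavings [5], and checking a large memory through one unpredictably chosen cell [7]. The new ingredient is the conflict structure of Lemma 1.

The device $\mathcal M_m$ grows quickly with $m$. We do not know whether one device, independent of $m$, can force the same towers.

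## References

1. G. De Giacomo, F. Patrizi, S. Sardina. Automatic behavior composition synthesis. *Artificial Intelligence* 196:106–142, 2013.
2. L. Kari. On language equations with invertible operations. *Theoretical Computer Science* 132, 1994.
3. L. Lin, A. Stefanescu, R. Su. On distributed and parameterized supervisor synthesis problems. *IEEE Transactions on Automatic Control* 61, 2016.
4. A. Muscholl, I. Walukiewicz. A lower bound on web services composition. *Logical Methods in Computer Science* 4(2:5), 2008.
5. M. Nivat. Transductions des langages de Chomsky. *Annales de l'Institut Fourier* 18, 1968.
6. A. Overkamp, J. H. van Schuppen. Maximal solutions in decentralized supervisory control. *SIAM Journal on Control and Optimization* 39, 2000.
7. J. Rintanen. Complexity of planning with partial observability. *ICAPS*, 2004.
8. S. Sardina, G. De Giacomo. Realizing multiple autonomous agents through scheduling of shared devices. *ICAPS*, 2008.
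9. S. Sardina, F. Patrizi, G. De Giacomo. Behavior composition in the presence of failure. *KR*, 2008.
10. L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic.* PhD thesis, MIT, 1974.
11. N. Yadav, P. Felli, G. De Giacomo, S. Sardina. Supremal realizability of behaviors with uncontrollable exogenous events. *IJCAI*, 2013.
12. N. Yadav, S. Sardina. Qualitative approximate behavior composition. arXiv:1207.3863, 2012.

## A Appendix

### A.1 Constructing the instances

**The monitor.** Give each user her own tagged copy of the letters $0,1,\diamond,\#,\mathit{end}$.

**Lemma 2.** *For each non-empty $J$ there is a regular language $K_J$, depending only on $m$ and $J$, such that every word of $K_J$ is an interleaving of a conflict on $J$, and every conflict on $J$ has an interleaving in $K_J$.*

*Proof.* We have $y\ne\mathrm{count}(|x|)$ iff at least one of the following holds.

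- (i) The word $y$ is not a non-empty sequence of $\diamond$-terminated binary blocks in which the first block has no 1 and the last block is the only one with no 0.
- (ii) Some block has length different from $|x|$.
- (iii) Some bit outside the last block is not followed, $|x|+1$ positions later, by the bit that incrementing prescribes. The prescribed bit is its complement if all earlier bits of its block are 1, and the same bit otherwise.

A one-way nondeterministic two-tape automaton checks (i) in its finite control. For (ii) and (iii), it guesses the place in $y$ and measures the distance by reading $x$ and $y$ in lockstep.

Conflicts on $J$ are therefore accepted by a one-way nondeterministic automaton with $k=|J|$ tapes. It checks that all tapes hold reports, and processes them section by section. In each section it either skips ahead, or guesses one ordering and one index $j$, verifies that equation (1) is violated for $j$, and credits the section to that ordering. It accepts if every ordering has received $d_k$ credits.

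Let this automaton read at most one letter per step, and let $K_J$ consist of the sequences of tagged letters read along accepting runs. The same state graph, viewed as a one-tape automaton, recognizes $K_J$. ∎

Call a word over the tagged letters *safe* if, for every $J$, no prefix of it has its restriction to the letters of $J$ in $K_J$. The safe words form a non-empty, prefix-closed regular language. Let $\mathcal M_m$ be a deterministic transition system generating exactly these words, with a loop on a new action *idle* added at every state. It does not depend on $\ell$.

**Gauges.** A *gauge* consists of a possibly empty system $G$ and a deterministic finite automaton $F$ over the actions of $G$ and the extra letter $0$. A word is *executable* if a controller that knows it in advance can delegate its $G$-actions in order, whatever the outcomes. The gauge has *length* $\ell$ if $L(F)$ contains an executable word, and every executable word of $L(F)$ has exactly $\ell$ zeros.

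**Lemma 3.** *There are gauges of size $O(n)$ with length $n$ and $G$ empty, with length $2^n$ and $G$ deterministic, and with length $2^{2^n}$.*

*Proof.* For length $n$, take $L(F)=\{0^n\}$.

For length $2^n$, take $n$ *switches*, initially 0. Switch $k$ goes from 0 to 1 on $\mathit{on}_k$ and back on $\mathit{off}_k$. Put
$$\mathit{Inc}=\{\mathit{off}_1\cdots\mathit{off}_{k-1}\,\mathit{on}_k : 1\le k\le n\},\qquad \mathit{Wrap}=\mathit{off}_1\cdots\mathit{off}_n .$$
Read the switches as a binary number $p$. If $p<2^n-1$, exactly one word of *Inc* can be executed, and it increments $p$. If $p=2^n-1$, none can. *Wrap* can be executed exactly when $p=2^n-1$, and it resets $p$ to 0. So $L(F)=(0\,\mathit{Inc})^*\,0\,\mathit{Wrap}$ works.

For length $2^{2^n}$, add a loop $\mathit{read}_{k,b}$ at state $b$ of switch $k$, and add the following devices.

- For each $k\le n$ there is a *coin*. On $\mathit{toss}_k$ it moves nondeterministically from its initial state to a state $\alpha_k\in\{0,1\}$. There it loops on $\mathit{eq}_{k,b}$ for $b=\alpha_k$, and on $\mathit{ne}_{k,b}$ for $b\ne\alpha_k$.
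- There is one *cell*, with states $(k,f,v)\in\{1,\dots,n+1\}\times\{0,1\}^2$ and initial state $(1,1,0)$. For $k\le n$ and all bits $b,x$, its transitions are
$$(k,f,v)\xrightarrow{\mathit{ne}_{k,b}}(k+1,f,v),\qquad (k,f,v)\xrightarrow{\mathit{eq}_{k,b}}(k+1,0,v),$$
$$(n+1,0,v)\xrightarrow{\mathit{flip}_x}(1,1,v),\qquad (n+1,1,v)\xrightarrow{\mathit{flip}_v}(1,1,1-v).$$

Define
$$\mathit{Flip}_x=\prod_{k=1}^n\{\mathit{read}_{k,b}\,\mathit{eq}_{k,b}\,\mathit{ne}_{k,b} : b=0,1\}\cdot\mathit{flip}_x .$$
In the $k$-th factor, $b$ must be bit $k$ of $p$. Coin $k$ can execute exactly one of the next two actions, and the cell can take at most one of them, so the delegation is forced. The cell receives $\mathit{ne}_{k,b}$ iff $\alpha_k=b$. It thus arrives at the flip with $f=1$ iff $p=\alpha$, where $\alpha$ is the number given by the coins. In that case it requires $v=x$ and complements $v$. Otherwise it accepts either flip and keeps $v$.

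An executable word must work for every $\alpha$. Hence its flips must be consistent with an array of $2^n$ bits, initially zero, in which $\mathit{Flip}_x$ changes bit $p$ from $x$ to $1-x$. Conversely, consistent flips can be executed for every $\alpha$. Let $L(F)$ be
$$\mathit{toss}_1\cdots\mathit{toss}_n\,\big(0\,(\mathit{Flip}_1\mathit{Inc})^*\,\mathit{Flip}_0\,\mathit{Inc}^*\,\mathit{Wrap}\big)^*\;0\,(\mathit{Flip}_1\mathit{Inc})^*\,\mathit{Flip}_1\,\mathit{Wrap}.$$
A round of the outer star is possible exactly when the array is not all ones, and it increments the array as a binary number. The final round is possible exactly when the array is all ones. So the length is $2^{2^n}$.

Sharing the common prefixes of $\mathit{Flip}_0$ and $\mathit{Flip}_1$, and those of *Inc* and *Wrap*, gives a deterministic automaton of size $O(n)$. ∎

**The instance.** Take a gauge $(G,F)$ of length $\ell$. For each user $i$ and section $r$, make a copy $(G_{i,r},F_{i,r})$ whose $G$-actions are fresh. These actions and devices are *private* to user $i$.

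The system consists of $\mathcal M_m$ and all the $G_{i,r}$. The action sequences of $T_i$ are the prefixes of
$$\prod_{r=1}^R\Big(L(F_{i,r})\,\#\,(\{0,1,\diamond\}^*\#)^{m-1}\Big)\cdot\mathit{end}\cdot\mathit{idle}^*,$$
with report letters tagged by $i$. This gives a deterministic target without dead ends. For fixed $m$, the instance has size $O(n)$.

### A.2 Proofs

**Proof of Theorem 1.** Consider a modular approximation and an index $i$, and let $Y$ be the product of the other components. Call $X$ *admissible* if $X\preceq T_i$ and $X\|Y$ is realizable. We first construct a maximal admissible target with at most $\tau2^{N|Y|}$ states, where $|Y|$ is the number of states of $Y$.

For a set $P$ of pairs $(y,s)$, write $P(y)=\{s:(y,s)\in P\}$. Call $P$ *stable* if, for all $(y,s)\in P$ and $y\xrightarrow{a}y'$, action $a$ can be served from $s$ into $P(y')$.

Let $H$ have the states $(t,P)$, where $t$ is a state of $T_i$ and $P$ is stable. It has a transition $(t,P)\xrightarrow{a}(t',P')$ iff $t\xrightarrow{a}t'$ and, for every $(y,s)\in P$, action $a$ can be served from $s$ into $P'(y)$.

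For each stable $P$ containing the initial pair $(y_0,s_0)$, obtain $H_P$ by starting $H$ at $(t_0,P)$ and deleting the states from which no infinite path starts. If the initial state is deleted, let $H_P=\mathbf 0$.

*Each $H_P$ is admissible.* Projection to $t$ is a simulation. The triples $((t,Q),y,s)$ with $(y,s)\in Q$ form an invariant for $H_P\|Y$. Stability handles the requests of $Y$, and the definition of the transitions handles those of $H_P$.

*Each admissible $X$ is simulated by some $H_P$.* Take an invariant $W$ for $X\|Y$ and put $P_x=\{(y,s):(x,y,s)\in W\}$. These sets are stable, and $P_{x_0}$ contains $(y_0,s_0)$. Relating $x$ to $(t,P_x)$ whenever $x\preceq t$ gives a simulation of $X$ by $H$. If $X\ne\mathbf0$, then $X$ has no dead ends, so no state used by this simulation is deleted. Thus $X\preceq H_{P_{x_0}}$, which also holds trivially for $X=\mathbf 0$.

The current $i$-th component is admissible, so there is at least one $H_P$. A maximal one among these finitely many targets is a maximal admissible target. It can be found by computing the simulation preorder, in time polynomial in the size of $H$.

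Now start from $(\mathbf0,\dots,\mathbf0)$ and, for $i=1,\dots,m$, replace component $i$ by a maximal admissible target $X_i$. Suppose a modular approximation $(X_1',\dots,X_m')$ lies above the result. By (D), the tuple $(X_1,\dots,X_{i-1},X_i',\mathbf0,\dots,\mathbf0)$ is a modular approximation. Maximality at step $i$ gives $X_i'\preceq X_i$. So the result is optimal.

The first component has at most $\sigma_1=\tau2^N$ states. For deterministic systems we may take $\sigma_1=\tau N$, as in [12, Theorem 5]. To see this, form the synchronous product of $T_1$ with the system and delete states as above. The result is realizable, and it simulates any admissible $X$ with invariant $W$: relate $x$ to $(t,s)$ whenever $x\preceq t$ and $(x,s)\in W$.

Put $p_i=N\sigma_1\cdots\sigma_i$. Component $i+1$ has at most $\sigma_{i+1}=\tau2^{p_i}$ states. Since $\tau\le p_i$,
$$3p_{i+1}\le 3p_i^2\,2^{p_i}\le 2^{3p_i}.$$
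Hence $\sigma_i\le p_i\le\exp_{i-1}(3N\sigma_1)$. Step $i$ takes time polynomial in $p_i$ and the instance size. ∎

**Proof of Lemma 1.** Let $k=|J|$. If every ordering failed in at least $k!\,d_k$ sections, we could choose pairwise disjoint sets of $d_k$ sections greedily, giving a conflict. So some ordering $\pi=(i_1,\dots,i_k)$ fails in fewer than $k!\,d_k=d_{k+1}$ sections. In every section $r$ where $\pi$ passes, calibration and (1) give $u_{i_j}[r,j]=c_j$ for all $j\le k$, by induction on $j$.

If $k=m$, then $d_{k+1}=R$. So $\pi$ passes in some section, and $u_{i_m}$ contains $c_m$.

If $k<m$, append the new user to $\pi$. Since $U[r,k+1]=\mathrm{count}(|c_k|)$ for every $r$, the extended ordering passes wherever $\pi$ does. It therefore fails in fewer than $d_{k+1}$ sections. In a conflict of $k+1$ users, every ordering fails in at least $d_{k+1}$ sections. ∎

**Proof of Theorem 2.** Take the instance of A.1 with a gauge of length $\ell$, and let $(X_1,\dots,X_m)$ be a modular approximation. Let $\mathrm{Rep}(X_i)$ be the set of words obtained from the runs of $X_i$ ending in *end* by erasing private actions. These words are reports, because $X_i\preceq T_i$.

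*Claim 1: Every report in $\mathrm{Rep}(X_i)$ is calibrated.* Let user $i$ request the corresponding run while the others do nothing. The controller must serve it under all outcomes, and only $G_{i,r}$ can execute the private actions of section $r$. So the word of $L(F_{i,r})$ in that run is executable, and has $\ell$ zeros.

*Claim 2: No tuple $(u_i)_{i\in J}$ with $u_i\in\mathrm{Rep}(X_i)$ is a conflict.* Otherwise, by Lemma 2, the users in $J$ can interleave their runs so that the report letters spell a word of $K_J$. All these letters must go to $\mathcal M_m$, which cannot execute that word.

*Claim 3: If the approximation is optimal, every $\mathrm{Rep}(X_i)$ is non-empty.* Suppose $\mathrm{Rep}(X_i)=\emptyset$. Choose a run of $T_i$ whose gauge words are executable and whose report is $U$. Let $Z$ be a path spelling this run, followed by an *idle* loop.

Form $X_i'$ from disjoint copies of $X_i$ and $Z$ by adding a fresh initial state with the outgoing transitions of both initial states. Then $X_i\preceq X_i'\preceq T_i$ and $\mathrm{Rep}(X_i')=\{U\}$, so $X_i'\not\preceq X_i$. We show that the product remains realizable when $X_i'$ replaces $X_i$, which contradicts optimality.

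Consider private actions first. By (D), each $X_j$ is realizable on its own. Project an invariant for $X_j$ onto the states of $X_j$ and of user $j$'s private devices. Only these devices execute her private actions, and they execute nothing else. So the projection is an invariant for serving her private actions, with her other actions leaving those devices unchanged.

The path $Z$ also has such an invariant, because its gauge words are executable. The union of the invariants for $X_i$ and $Z$, together with the new initial pair, is one for $X_i'$. Different users have disjoint private devices. These invariants therefore let the controller serve all private actions under every interleaving.

All other actions go to $\mathcal M_m$. By Lemma 2, it refuses a request only if the users of some set $J$ thereby complete a conflict, and then $|J|\ge2$. If $i\notin J$, this contradicts Claim 2. If $i\in J$, her report is $U$, and the other reports are calibrated and not a conflict, by Claims 1 and 2. This contradicts Lemma 1(2). Claim 3 follows.

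Now let the approximation be optimal. In each $X_i$, choose a shortest path from the initial state to a state with an outgoing *end* transition. It exists by Claim 3 and repeats no state. By Claims 1 and 2 and Lemma 1(1), one of the resulting $m$ reports contains $c_m$. The corresponding component has more than $|c_m|\ge\exp_{m-1}(\ell)$ states. The three gauges of Lemma 3 give (a), (b) and (c). ∎

**Proof of Theorem 3.** Put $h=m-1$ for deterministic systems and $h=m$ for arbitrary ones.

*Membership.* On an instance of size $z$, run the first $m-1$ steps of the algorithm of Theorem 1. This takes time polynomial in $z$ and $p_{m-1}\le\exp_h(O(z))$. Check that the first $m-1$ users can finish.

For the last user, a state of $H$ takes $O(p_{m-1})$ bits. Stability and transitions can be tested in time polynomial in $z$ and $p_{m-1}$. Guess, state by state, a path that starts at some $(t_0,P)$ with $(y_0,s_0)\in P$, takes an *end* transition, and continues into a cycle.

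If all checks succeed, some modular approximation lets all users finish, so the instance is not a no-instance. On a yes-instance they can succeed, because the optimal approximation of Theorem 1 has some $H_P$ as its last component. Savitch's theorem gives the space bound.

*Hardness.* Fix a language in $h$-EXPSPACE and a deterministic one-tape machine for it. On input $w$ the machine uses at most $\exp_h(n)$ cells, where $n>|w|$ is polynomial in $|w|$. Use the gauge of length $2^n$ if $h=m-1$, and that of length $2^{2^n}$ if $h=m$. In both cases $|c_{m-1}|\ge\exp_h(n)$.

Change only the last segment of each section, enlarging its alphabet so that it can list $\diamond$-terminated configurations. The targets require its first configuration to be the initial one on $w$, padded with any number of blanks. For $j=m$, replace (1) by the following condition: $u_{i_m}[r,m]$ lists successive configurations, all of length $|u_{i_{m-1}}[r,m-1]|$, and the last one is accepting.

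A violation is an error detectable by finite control, a configuration of the wrong length, or a symbol that disagrees with the three-symbol window above it in the previous configuration. A two-tape automaton detects each of these as in Lemma 2. So a monitor exists as before, now depending also on the fixed machine, and the instance is computable in polynomial time.

Suppose the machine accepts $w$, and let $c_m$ be its computation written with configurations of length $|c_{m-1}|$. Then $U$ is allowed by the targets, and the proofs of Lemma 1(2) and Claims 1–3 apply with this $c_m$. So we have a yes-instance.

Conversely, suppose all users can finish in some modular approximation. By Claims 1 and 2 and the counting argument of Lemma 1, some ordering of all the users passes in some section. Its last user's last segment in that section is an accepting computation on $w$. So if the machine rejects $w$, we have a no-instance. ∎
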